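# Pessimistic Cardinality Estimation on Scale-Free Random Graphs: When the Three-Quarters Law Holds and When It Can Be Beaten

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Wang observed on real networks that their ambidextrous join bound overshoots by about $x^{3/4}$ when the $\ell_p$-norm bound overshoots by $x$. We prove a law of this form for connected self-joins of random graphs with power-law exponent $2<\tau<3$. All statements hold with high probability and up to factors $n^{o(1)}$.

First, if the graph has a loop at every vertex, then for every query without leaves the ambidextrous overshoot is at most $x^{3/4}$. One query attains $3/4$ exactly at $\tau=5/2$. Second, with or without loops, no further linear inequality on the entropies of a row improves the ambidextrous bound. This includes the recent caterpillar and spectral inequalities. Third, on hyperbolic random graphs with loops, a degree-bucketed bound that stores $O(\log^2n)$ numbers equals the true cardinality of *every* query, cyclic or not. Without loops, the first and third results hold for bipartite queries and for almost all large queries.

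## 1 Introduction

A query optimizer compares plans before running them, so it needs the sizes of joins it has not computed. Pessimistic cardinality estimation supplies guaranteed upper bounds on these sizes from small statistics; see [1] for a survey. The known tightness theorems [3, 4] say that *some* database with the given statistics attains the bound. They leave open how far the bound overshoots on a typical database.

We study this question in the setting of Lin and Wang's experiments [19]. The database is one symmetric relation $R\subseteq[n]^2$ with neighborhoods $N(i)$ and degrees $d(i)$. A *query* is a connected simple graph $Q=(V,E)$ with $k\ge2$ vertices. Its cardinality $\#_Q$ is the number of maps $V\to[n]$ that send every edge to a row of $R$.

The statistics of [19] are the bivariate moments
$$
{}_p\|R\|_q=\sum_{(i,j)\in R}d(i)^{p-1}d(j)^{q-1}.
$$
Every random row $(X,Y)$ of $R$, whatever its distribution, satisfies
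$$
H(X)+pH(Y|X)\le\ln{}_p\|R\|_1\qquad(p\ge0),\tag{1}
$$
$$
pH(Y|X)+I(X;Y)+qH(X|Y)\le\ln{}_p\|R\|_q\qquad(p,q\ge1).\tag{2}
$$
Inequality (1) is from [3] and inequality (2) is from [19].

A *polymatroid* is a monotone submodular function $h$ on subsets of $V$ with $h(\emptyset)=0$. We define $h(v|u)$ and $I(u;v)$ from $h$ as for entropy. The *dexterous bound* $\mathrm{Dex}$ is the largest $e^{h(V)}$ over polymatroids that satisfy (1) on every edge, in both directions and for all real $p\ge0$. The *ambidextrous bound* $\mathrm{Amb}$ imposes (2) as well. Thus $\#_Q\le\mathrm{Amb}\le\mathrm{Dex}$.

### 1.1 The empirical law

A regression over SNAP networks in [19] gave
$$
\mathrm{Amb}/\#_Q\approx(\mathrm{Dex}/\#_Q)^{0.7481}.
$$
A sequel [20] added inequalities from caterpillar counts and measured an exponent near $3/5$. This raises three questions. Is there a theorem behind $3/4$? How far can more inequalities lower the exponent? Can a small synopsis bring it to zero?

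We answer these questions in the standard models of networks with heavy tails. Fix $2<\tau<3$ and write
$$
\gamma=\tau-1,\qquad\beta=\gamma-1,\qquad\mu=\beta/\gamma=1-1/\gamma,\qquad w_i=(n/i)^{1/\gamma}.
$$
Note that $0<\beta<1$ and $0<\mu<1/2<1/\gamma$. We use three properties of a random symmetric relation $R$. Each $o(1)$ is uniform in $i$ and $j$.

- $R$ is **scale-free** if, for each $i$, the events $R(i,j)$ with $j\ne i$ are independent and have probabilities $\min(1,n^{o(1)}w_iw_j/n)$. Loops are arbitrary.
- $R$ is **geometric** if it is scale-free and there are independent uniform points $x_i$ on a unit torus of fixed dimension $m$ such that distinct $i,j$ are related whenever $\|x_i-x_j\|_\infty^m\le n^{-o(1)}w_iw_j/n$.
- $R$ is **reflexive** if it contains every loop $(i,i)$.

Chung–Lu graphs [9] with weights $w_i$ are scale-free. Threshold geometric inhomogeneous random graphs [6] are geometric. By the correspondence in [6], so are threshold hyperbolic random graphs [18], after conditioning on typical radii. A relation defined by "distance at most $r$" is reflexive unless its diagonal is removed.

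### 1.2 Our contributions

All results below hold with high probability as $n\to\infty$, for fixed $\tau$ and $Q$.

**The law.** Let $R$ be scale-free and let $Q$ have no leaves. If $R$ is reflexive or $Q$ is bipartite, then
$$
\mathrm{Amb}/\#_Q\le(\mathrm{Dex}/\#_Q)^{3/4}\,n^{o(1)}.\tag{3}
$$
This is Theorem 6, which also gives a correction factor for leaves. Equality holds for five triangles sharing a vertex when $R$ is reflexive and $\tau=5/2$. Section 5 shows that neither hypothesis can simply be dropped.

**The limit of the framework.** On every scale-free relation and for every query, adding all valid linear inequalities in $H(X)$, $H(Y)$, and $H(X,Y)$ improves $\mathrm{Amb}$ by only $n^{o(1)}$ (Theorem 3). This covers caterpillars [20] and the spectral norm [11]. The same holds if all linear non-Shannon inequalities are added too.

**Exponent zero.** Sort values into buckets $B_s=\{i:2^s\le d(i)<2^{s+1}\}$. Store the sizes $|B_s|$ and the maximum degrees $\Delta_{s,s'}=\max_{i\in B_s}|N(i)\cap B_{s'}|$. Define
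$$
\mathrm{Buc}=\sum_{t}\ \min_F\ \prod_{v\text{ a root of }F}|B_{t(v)}|\prod_{u\to v\text{ in }F}\Delta_{t(u),t(v)},\tag{4}
$$
where $t$ assigns a nonempty bucket to each variable and $F$ ranges over the rooted spanning forests of $Q$. Counting along $F$ shows that $\#_Q\le\mathrm{Buc}$ for every relation.

Although each term of (4) ignores all edges outside one forest, we prove that
$$
\mathrm{Buc}=\#_Q\cdot n^{o(1)}\tag{5}
$$
for **every** query when $R$ is geometric and reflexive (Theorem 8). Without loops, (5) holds for bipartite queries on geometric relations and for trees on all scale-free relations.

**Typical queries.** For fixed $\tau$ and almost all graphs $Q$ on many vertices, neither loops nor geometry are needed (Proposition 9). There (5) holds, and (3) becomes an equality once $3/4$ is replaced by $1-\gamma^{-2}$. This exponent increases to $3/4$ as $\tau\to3$. On these queries, every bound covered by Theorem 3 overshoots by $n^{k\beta^2/(2\gamma)+o(1)}$.

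The ingredients of (4) are known. BoundSketch [7] sums such products over hash buckets, and Joglekar and Ré [16] partition by degree. COLOR [10] stores minimum, average, and maximum degrees between vertex classes. Its accuracy guarantee concerns acyclic queries and depends on the ratio of maximum to minimum degrees between classes, which is infinite here. Our contribution is the exactness theorem.

Subgraph counts in scale-free models have been studied through optimization problems [14, 21], and tree counts in hyperbolic graphs in [23]. The degree exponents $0$, $\mu$, $1/2$, and $1/\gamma$ that appear below are those found in [14]. Those works describe the count in a random model. Here we compare the count with bounds that are valid on every database.

Section 2 evaluates the existing framework on scale-free relations. Section 3 proves the law, and Section 4 proves (5). Section 5 works out the sharp cases and the counterexamples.

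## 2 The Old Framework on Scale-Free Relations

From now on $R$ is scale-free. Write $y_+=\max(y,0)$. For $0\le b\le1/\gamma$, let $W_b=\{j:w_j\ge n^b\}$, so that $|W_b|=\lfloor n^{1-\gamma b}\rfloor$.

### 2.1 Typical relations

**Lemma 1 (typicality).** *With probability $1-O(n^{-2})$, the following hold uniformly for all $i\in[n]$, with $w_i=n^a$, and all $b\in[0,1/\gamma]$.*

1. $1+|N(i)\cap W_b|=n^{(\min(1,a+b)-\gamma b)_++o(1)}$. *In particular, $1+d(i)=n^{a+o(1)}$.*
2. *If $R$ is geometric and $s\in[0,1]$, then* $1+|\{j\in W_b:\|x_i-x_j\|_\infty^m\le n^{s-1}\}|\ge n^{s-\gamma b-o(1)}$.

*Proof.* Apart from the term $j=i$, each count is a sum of independent indicators. By Chernoff's bound, with probability $1-n^{-5}$ it lies between half its mean minus $O(\ln n)$ and twice its mean plus $O(\ln n)$. There are at most $n$ sets $W_b$, and $s$ may be rounded down to a multiple of $1/\ln n$. So a union bound applies.

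The first mean is at least $(|W_b|-1)\min(1,n^{a+b-1-o(1)})$. Since $\sum_{j\in W_b}w_j=O(n^{1-\beta b})$, it is at most $\min(|W_b|,n^{a-\beta b+o(1)})$. The second mean is at least $(|W_b|-1)n^{s-1}$. ∎

We assume this event throughout. It has two consequences that we need.

First, apply part 1 from the heavier end of a row. The number of rows whose ends have weights within a factor $2$ of $n^a$ and $n^b$ is at most $n^{1+\min(1,a+b)-\gamma(a+b)+o(1)}$. Summing over $O(\log^2n)$ pairs of weight ranges gives the last two of the following bounds. The first comes from $\sum_iw_i^\gamma=O(n\ln n)$.
$$
{}_\gamma\|R\|_1\le n^{1+o(1)},\qquad{}_\gamma\|R\|_\gamma\le n^{1+o(1)},\qquad{}_2\|R\|_2\le n^{2-\beta+o(1)}.\tag{6}
$$

Second, $R$ contains a matching of size $n^{1-o(1)}$. To see this, fix a small $\varepsilon>0$. By part 1, each vertex of $W_\varepsilon\setminus W_{2\varepsilon}$ has polynomially more neighbors in $W_\varepsilon$ than in $W_{2\varepsilon}$, so it has a neighbor other than itself in $W_\varepsilon\setminus W_{2\varepsilon}$. Its degree is at most $n^{2\varepsilon+o(1)}$. A maximal matching in this set therefore has size $n^{1-O(\varepsilon)}$.

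### 2.2 Shannon-type inequalities and spanning trees

Let a connected graph $G$ carry numbers $z_v$ on its vertices and $\delta_{uv}=\delta_{vu}$ on its edges, with
$$
0\le z_v\le\delta_{uv}\le1\qquad\text{for all adjacent }u,v.\tag{7}
$$
Let $\operatorname{mst}_G(\delta)$ be the weight of a minimum spanning tree, and put
$$
\Phi_G(z,\delta)=1+\operatorname{mst}_G(\delta)-\sum_vz_v=\sum_v(1-z_v)-\max_{F\text{ forest}}\sum_{e\in F}(1-\delta_e).
$$

Call an edge *short* if $\delta_e<1$ and *long* otherwise. A *cluster* is a component of the spanning subgraph of short edges. A *hub* is a vertex with $z_v=1$. The second formula shows that $\Phi$ is the sum of its values $\Phi_K$ on the clusters $K$. A hub is a cluster by itself and contributes zero.

**Lemma 2 (spanning trees suffice).**

1. *Let $h$ be a polymatroid on $V$ with all $h(v)\le1$. Put $z_v=1-h(v)$ and $\delta_{uv}=1-I(u;v)$. Then (7) holds, $h(v|u)=\delta_{uv}-z_v$, and $h(V)\le\Phi_Q(z,\delta)$.*
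2. *Conversely, given (7) on $Q$, some nonnegative combination $h$ of entropy functions has $h(v)=1-z_v$, has $I(u;v)\ge1-\delta_{uv}$ on edges, and has $h(V)=\Phi_Q(z,\delta)$.*

Part 1 is the Chow–Liu inequality [8]. Part 2 is an explicit form, for graphs, of the fact that Venn-diagram ("normal") polymatroids suffice for simple constraints [2, 15].

*Proof.* The chain rule along a spanning tree $F$ gives $h(V)\le\sum_vh(v)-\sum_{uv\in F}I(u;v)$. This proves part 1.

For part 2, let $Q_s$ consist of the vertices with $z_v\le s$ and the edges with $\delta_e\le s$. Define
$$
h(U)=\int_0^1(\text{number of components of }Q_s\text{ that meet }U)\,ds.
$$
The integrand is the entropy, in bits, obtained by giving each component its own fair bit. The claims about $h(v)$ and $I(u;v)$ are immediate. By Kruskal's algorithm, the number of components of $Q_s$ is its number of vertices minus the number of minimum spanning tree edges it contains. Integrating gives $h(V)=\Phi_Q$. ∎

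### 2.3 The limits of the two bounds

Let $D(Q)$ and $A(Q)$ be the largest values of $h(V)$ over polymatroids that satisfy, for all adjacent $u,v$,
$$
D:\quad h(u)+\gamma h(v|u)\le1,\qquad\text{that is,}\quad\delta_{uv}\le z_v+z_u/\gamma;\tag{8}
$$
$$
A:\quad\gamma h(v|u)+I(u;v)+\gamma h(u|v)\le1,\qquad\text{that is,}\quad\delta_{uv}\le\frac{z_u+z_v}{1+\mu}.\tag{9}
$$
Both constraints are upper bounds on $\delta$. By Lemma 2, $D(Q)$ is the maximum of $\Phi_Q$ under (7) and (8), and $A(Q)$ is its maximum under (7) and (9).

Call a linear inequality in $H(X)$, $H(Y)$, and $H(X,Y)$ *valid for $R$* if every random row of $R$ satisfies it. Its coefficients and its constant term may depend on $R$ in any way.

**Theorem 3 (one moment is enough).** *For every scale-free relation and every query, with high probability,*
$$
\mathrm{Dex}=n^{D(Q)+o(1)},\qquad\mathrm{Amb}=n^{A(Q)+o(1)}.
$$
*The second equality persists if we impose on every edge all inequalities valid for $R$, together with their versions conditioned on other query variables, and also require $h$ to satisfy all linear information inequalities.*

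*Proof.* The upper bounds follow from (6), using (1) at $p=\gamma$ and (2) at $p=q=\gamma$.

For the lower bounds, record a random row by the triple $(H(Y|X),I(X;Y),H(X|Y))/\ln n$. Take a constant row, a uniform row of the large matching, and a uniform row of the star at vertex $1$ in either direction. Their triples are
$$
(0,0,0),\quad(0,1-o(1),0),\quad(1/\gamma-o(1),0,0),\quad(0,0,1/\gamma-o(1)).
$$
In the limit, these are the four corners of the simplex described by (9).

Suppose $h$ satisfies (9), and scale it by a suitable $(1-o(1))\ln n$. On each edge, its triple is then a convex combination of triples of actual random rows. It therefore satisfies every inequality valid for $R$.

The left side of (9) equals $h(uv)+\beta h(v|u)+\beta h(u|v)$, which conditioning cannot increase. So the conditional triples lie in the same simplex. By Lemma 2, an optimal $h$ can be taken to be a nonnegative combination of entropy functions, and it then satisfies all linear information inequalities.

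Finally, suppose $h$ satisfies (8). Then $(h(v|u),h(u),0)$ lies in the simplex, and it gives the left side of (1) the same value as $h$ does. So the scaled $h$ satisfies (1) for every $p$. ∎

### 2.4 How to bound the true cardinality from below?

A *configuration* consists of an independent set $P\subseteq V$ and a map $\lambda:V\setminus P\to[\mu,1/\gamma]$ that is constant on the neighborhood $N_Q(p)$ of each $p\in P$. Let $Q/P$ be the simple graph obtained by contracting all edges that meet $P$. Then $\lambda$ is a function on the vertices of $Q/P$. Put $\delta^\lambda_{uv}=\min(1,\lambda_u+\lambda_v)$ and
$$
\operatorname{val}(P,\lambda)=\Phi_{Q/P}(\gamma\lambda,\delta^\lambda)+\sum_{p\in P}\lambda(N_Q(p)).
$$
The pair $(\gamma\lambda,\delta^\lambda)$ satisfies (7) because $\lambda_u\ge\mu\ge\beta\lambda_v$.

A configuration describes a family of query answers. A variable $v\notin P$ takes a value of degree about $n^{\lambda_v}$. All neighbors of a variable $p\in P$ take the same value, and $p$ ranges over the neighbors of that value.

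**Lemma 4 (counting).** *Let $(P,\lambda)$ be a configuration such that*

- *$R$ is reflexive, or $Q$ is bipartite, or $P=\emptyset$; and*
- *$R$ is geometric, or the short edges of $Q/P$ form a forest.*

*Then $\#_Q\ge n^{\operatorname{val}(P,\lambda)-o(1)}$. Also, $\#_Q\ge n^{1-o(1)}$ whenever $R$ is reflexive or $Q$ is bipartite.*

*Proof.* For the last claim, map all of $Q$ onto one loop or one edge of the large matching.

For the main claim, replace $\lambda$ by $(1-\varepsilon)\lambda+\varepsilon/2$. This keeps the set of short edges and changes the value by $O(\varepsilon)$. Now $\mu<\lambda_v<1/\gamma$, so all the numbers $1-\gamma\lambda_v$ and $\delta^\lambda_{uv}-\gamma\lambda_v$ are positive. Fix $\eta>0$ much smaller than these numbers and $\varepsilon$.

Root a minimum spanning tree of $Q/P$. Going down the tree, choose distinct values $f(v)\in W_{\lambda_v+\eta}$. Every long edge is satisfied automatically, since its two weights have product at least $n^{1+2\eta}$. The root, and any child reached by a long edge, has $n^{1-\gamma\lambda_v-O(\eta)}$ choices. If $v$ is reached from $u$ by a short edge, we restrict the choice as follows.

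- *Forest case.* Require $f(v)$ to be a neighbor of $f(u)$. All short edges belong to the tree, so all are satisfied.
- *Geometric case.* Require $\|x_{f(u)}-x_{f(v)}\|_\infty^m\le n^{\delta^\lambda_{uv}-1}$. For any short edge $u'v'$, the tree path from $u'$ to $v'$ uses only edges of weight at most $\delta^\lambda_{u'v'}$. Hence $\|x_{f(u')}-x_{f(v')}\|_\infty^m\le k^mn^{-2\eta}w_{f(u')}w_{f(v')}/n$, and that edge is satisfied.

In both cases, Lemma 1 leaves at least $n^{\delta^\lambda_{uv}-\gamma\lambda_v-O(\eta)}$ choices. In total we obtain at least $n^{\Phi_{Q/P}-O(\eta)}$ maps.

Pull each map back to $V\setminus P$. An edge whose ends were merged is sent to a loop, which is allowed if $R$ is reflexive. There is no such edge if $P=\emptyset$. There is also none if $Q$ is bipartite, because merged vertices outside $P$ are joined by a walk of even length. Finally, each $p\in P$ has at least $n^{\lambda(N_Q(p))}$ choices. Let $\varepsilon\to0$. ∎

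The hubs of a configuration are the vertices with $\lambda_v=1/\gamma$. They contribute nothing to $\Phi_{Q/P}$, so merging them does not affect the value. We will build configurations on a partition of $V$ such that edges between parts are long and each $N_Q(p)$ either consists of hubs or lies in the part of $p$. The value is then a sum over the parts.

## 3 The Three-Quarters Law

The proof cuts an optimal solution for $A(Q)$ into blocks of at most three variables. From the same blocks we build a dexterous solution and a configuration, and we compare the three values block by block.

### 3.1 The shape of the ambidextrous optimum

Write $\sigma=1+\mu<3/2$. We label a vertex $\mathsf H$, $\mathsf C$, or $\mathsf M$ when $z_v$ is $1$, $\sigma/2$, or $\mu$, respectively. The label $\mathsf L$ marks a leaf of $Q$ whose $z$ is $\mu$ times that of its neighbor.

**Lemma 5 (blocks).** *If $A(Q)>1$, then $V$ can be labeled and partitioned into cliques of the types*
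$$
\mathsf H,\quad\mathsf M,\quad\mathsf C,\quad\mathsf{MM},\quad\mathsf{MC},\quad\mathsf{MMM},\quad\mathsf{CL},\quad\mathsf{ML}
$$
*with two properties. Every edge between blocks has an end labeled $\mathsf H$ or both ends labeled $\mathsf C$. Moreover, $A(Q)$ is at most the sum of $\Phi$ over the blocks, where $\delta_{uv}=(z_u+z_v)/\sigma$ inside a block.*

*Proof.* Since $\Phi$ is nondecreasing in $\delta$, we may take $\delta_{uv}=\min(1,(z_u+z_v)/\sigma)$. Condition (7) then becomes
$$
z\in[0,1]^V,\qquad z_u\ge\mu z_v\quad\text{for all adjacent }u,v.\tag{10}
$$
Fix a maximizer $z$. Both ends of a short edge have $z<1$. Both ends of a long edge have $z\ge\mu$, so (10) holds there automatically. We may therefore raise $z$ slightly in a cluster $K$ with $|K|\ge2$, as long as (10) survives on its short edges. Three such moves restrict the clusters.

- Raise all of $K$ by $t$. The gain is $t(2(|K|-1)/\sigma-|K|)$, which is positive if $|K|\ge4$.
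- If the short edges of $K$ form a path on three vertices, raise the middle by $t$ and the ends by $\mu t$. Both edge weights rise by $t$, so the gain is $t(1-2\mu)>0$.
- If they form a triangle on which $z$ is not constant, raise its one or two smallest values by $t$. Here $\operatorname{mst}=(\sum z+\min z)/\sigma$. The gain is $t(2/\sigma-1)$ or $t(3/\sigma-2)$, and both are positive.

So each cluster is a vertex, an edge, or a triangle with constant $z$.

An edge cluster has $\Phi_K\le1$. A triangle cluster has $\Phi_K=1+z(4/\sigma-3)$, which is at most $1$ because the first move gives no gain. Since $A(Q)>1$, no cluster is all of $V$, and so every cluster meets a long edge.

In an edge cluster $\{u,p\}$, a vertex $p$ that meets no long edge is a leaf of $Q$. As $\Phi$ is strictly decreasing in $z_p$, we have $z_p=\mu z_u$. Call such a vertex *pendant*. All other vertices have $z\ge\mu$.

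We now round, as in the half-integrality of vertex packing [22]. For each non-pendant vertex put $s_v=(z_v-\mu)/(1-\mu)\in[0,1]$. An edge between such vertices is long exactly when $s_u+s_v\ge1$. Draw $\theta$ uniformly from $(0,1/2)$. Round $s_v$ to $0$ if $s_v<\theta$, to $1$ if $s_v>1-\theta$, and to $1/2$ otherwise. Then reset each pendant vertex to $z_p=\mu z_u$.

This rounding preserves expectations, is monotone, and commutes with $s\mapsto1-s$. Hence the old long edges still have $z_u+z_v\ge\sigma$, the old short edges have $z_u+z_v\le\sigma$, and triangle clusters remain constant. Under these conditions $\Phi$ is one affine function of $z$. So some outcome has $\Phi\ge A(Q)$.

Take the clusters of that outcome as blocks. A pendant vertex next to a hub now has $z=\mu$ and becomes a block $\mathsf M$. The other pendant vertices get the label $\mathsf L$. The list of blocks and the rule for edges follow by comparing $z_u+z_v$ with $\sigma$. ∎

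### 3.2 Proof of the law

**Theorem 6 (three-quarters law).** *Let $R$ be scale-free with $2<\tau<3$, and let $Q$ be a query with $\operatorname{lv}(Q)$ leaves. If $R$ is reflexive or $Q$ is bipartite, then with high probability*
$$
\frac{\mathrm{Amb}}{\#_Q}\le\Bigl(\frac{\mathrm{Dex}}{\#_Q}\Bigr)^{3/4}\,n^{\operatorname{lv}(Q)\,\beta^3/(4\gamma^2)+o(1)}.
$$
*In particular, (3) holds when $Q$ has no leaves.*

*Proof.* By Theorem 3, we must show that
$$
4A(Q)-3D(Q)\le\log_n\#_Q+\operatorname{lv}(Q)\,\beta^3/\gamma^2+o(1).\tag{11}
$$
If $A(Q)\le1$, this follows from $A(Q)\le D(Q)$ and $\#_Q\ge n^{1-o(1)}$. Otherwise take the blocks of Lemma 5.

*A dexterous solution.* Keep $z=1$ on $\mathsf H$. Put $z=\mu$ on all vertices of the blocks $\mathsf M$, $\mathsf{MM}$, and $\mathsf{ML}$. Put $z=\gamma/(\gamma+1)$ on all remaining vertices. Set $\delta=\mu(1+1/\gamma)$ on the edges inside $\mathsf{MM}$ and $\mathsf{ML}$, and $\delta=1$ on all other edges. Each of those other edges has a hub as an end or has $z=\gamma/(\gamma+1)$ at both ends. Hence (7) and (8) hold.

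*A configuration.* Every neighbor of an $\mathsf M$ outside its block is an $\mathsf H$. We treat the blocks as follows.

- $\mathsf H$: set $\lambda=1/\gamma$, for value $0$.
- $\mathsf C$: set $\lambda=1/2$, for value $1-\gamma/2$.
- $\mathsf M$, $\mathsf{MM}$, $\mathsf{MC}$, $\mathsf{MMM}$: put one $\mathsf M$ in $P$ and make the other vertices hubs, for value $1/\gamma$.
- $\mathsf{MM}$, $\mathsf{MC}$: if it is better, instead set $\lambda=\mu$ on $\mathsf M$ and $\lambda=1/2$ on $\mathsf C$, for value $1-\beta(\lambda_u+\lambda_v)$.
- $\mathsf{ML}$, $\mathsf{CL}$: put $\mathsf L$ in $P$, and set $\lambda=\mu$ on $\mathsf M$ or $\lambda=1/2$ on $\mathsf C$, for value $1-\beta\lambda$.

The set $P$ is independent, and the edges of $Q/P$ between blocks are long. The short edges form a matching, so Lemma 4 applies.

*Comparison.* For one block, let $\mathbf a$, $\mathbf d$, and $\mathbf c$ be $\gamma$ times its ambidextrous, dexterous, and configuration values. Substitution gives this table.

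| Block | $\mathbf a$ | $\mathbf d$ | $4\mathbf a-3\mathbf d$ | $\mathbf c$ |
|---|---|---|---|---|
| $\mathsf H$ | $0$ | $0$ | $0$ | $0$ |
| $\mathsf M$ | $1$ | $1$ | $1$ | $1$ |
| $\mathsf C$ | $\frac12$ | $\frac{1+\beta}{2+\beta}$ | $\frac{1-\beta}{2+\beta}$ | $\frac{1-\beta^2}{2}$ |
| $\mathsf{MM}$ | $1+\frac{\beta}{1+2\beta}$ | $1+\frac{\beta}{1+\beta}$ | $1+\frac{\beta(1-2\beta)}{(1+\beta)(1+2\beta)}$ | $1+\beta(1-2\beta)_+$ |
| $\mathsf{MC}$ | $1+\frac{\beta}{2+4\beta}$ | $1+\frac{\beta}{2+\beta}$ | $1+\frac{\beta(1-4\beta)}{(1+2\beta)(2+\beta)}$ | $1+\frac{\beta(1-3\beta)_+}{2}$ |
| $\mathsf{MMM}$ | $1+\frac{2\beta}{1+2\beta}$ | $1+\frac{1+2\beta}{2+\beta}$ | $1-\frac{2+(1-2\beta)^2}{(1+2\beta)(2+\beta)}$ | $1$ |
| $\mathsf{CL}$ | $1+\frac{\beta}{2+2\beta}$ | $1+\frac{\beta}{2+\beta}$ | $1+\frac{\beta(1-\beta)}{(1+\beta)(2+\beta)}$ | $1+\frac{\beta(1-\beta)}{2}$ |
| $\mathsf{ML}$ | $1+\frac{\beta}{1+\beta}$ | $1+\frac{\beta}{1+\beta}$ | $1+\frac{\beta}{1+\beta}$ | $1+\beta(1-\beta)$ |

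The last two columns show that $4\mathbf a-3\mathbf d\le\mathbf c$ for every block except $\mathsf{ML}$. For $\mathsf{ML}$ the excess is $\beta^3/\gamma$, and each such block contains a leaf. Summing over the blocks and dividing by $\gamma$ proves (11). ∎

## 4 A Bound with the Exact Exponent

The obstacle in Theorem 3 is convexity. Linear inequalities that admit a left star and a right star also admit their average. That average is the entropy triple of a large complete bipartite graph, whether or not $R$ contains one. The bound (4) avoids this averaging by fixing the degree of each variable first.

### 4.1 From buckets to a finite program

For a term $t$ of (4), put $\ell_v=\min(1/\gamma,\,t(v)\log_n2)$. Lemma 1 gives
$$
|B_{t(v)}|\le n^{1-\gamma\ell_v+o(1)},\qquad\Delta_{t(u),t(v)}\le n^{(\ell_u-\beta\ell_v)_++o(1)}.
$$
Let $\operatorname{cost}(\ell)$ be the least cost of a rooted spanning forest when a root $v$ costs $1-\gamma\ell_v$ and an arc $u\to v$ costs $(\ell_u-\beta\ell_v)_+$. There are $n^{o(1)}$ terms, so
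$$
\log_n\mathrm{Buc}\le\max_{\ell\in[0,1/\gamma]^V}\operatorname{cost}(\ell)+o(1).\tag{12}
$$

We use the optimum arborescence theorem of Edmonds and Fulkerson [12, 13]. For nonnegative costs, it provides numbers $y_S\ge0$, indexed by the nonempty sets $S\subseteq V$, with three properties:

- $\sum_Sy_S$ is the least cost of a rooted spanning forest;
- $\sum_{S\ni v}y_S$ is at most the cost of the root $v$;
- $\sum_{S\ni v,\,S\not\ni u}y_S$ is at most the cost of the arc $u\to v$.

Apply Lemma 2 to the polymatroid $h(U)=\sum_{S\cap U\ne\emptyset}y_S$. We obtain $\operatorname{cost}(\ell)\le\Phi_Q(z,\delta)$ for some $(z,\delta)$ such that, for all adjacent $u,v$,
$$
0\le\gamma\ell_v\le z_v\le\delta_{uv}\le1,\qquad\delta_{uv}-z_v\le(\ell_u-\beta\ell_v)_+.\tag{13}
$$

### 4.2 The optimum is realized

A solution of (13) may have $z_v>\gamma\ell_v$, meaning that the variable $v$ uses only a small part of its bucket. The statistics allow such small parts to be densely connected, although in a random graph they are not. We show that this freedom does not raise the optimum.

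**Proposition 7 (realization).** *If $(\ell,z,\delta)$ satisfies (13) and $\Phi_Q(z,\delta)>1$, then some configuration has value at least $\Phi_Q(z,\delta)$.*

*Proof.* We may assume that $(\ell,z,\delta)$ maximizes $\Phi_Q$ under (13).

*Step 1: every cluster has $\Phi_K\le1$.* This is clear for a single vertex. If $|K|\ge2$, then $z_v<1$ throughout $K$. Multiply $\ell$ and $z$ on $K$, and $\delta$ on the short edges of $K$, by $1+\varepsilon$. For small $\varepsilon$ the constraints on short edges survive, since apart from $\delta\le1$ they are homogeneous.

On a long edge, the last constraint of (13) is trivial if $z_v=1$. Otherwise it reads $1\le\ell_u+(z_v-\beta\ell_v)$, and neither summand has decreased. So the new point is feasible. The move multiplies $\Phi_K-1$ by $1+\varepsilon$, and maximality forces $\Phi_K\le1$. In particular, no cluster is all of $V$.

*Step 2: a first choice of $\lambda$.* Every edge satisfies
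$$
\delta_{uv}\le\max\bigl(z_u,\ z_v,\ (z_u+z_v)/\gamma\bigr).\tag{14}
$$
Indeed, if $\delta_{uv}>\max(z_u,z_v)$, then adding (13) in the two directions gives
$$
2\delta_{uv}\le z_u+z_v+(1-\beta)(\ell_u+\ell_v)\le2(z_u+z_v)/\gamma.
$$

Call $v$ *light* if $z_v<\beta$. By (14), a long edge at a light vertex ends in a hub. Thus every neighbor of a light vertex is in its cluster or is a hub.

Set $\lambda_v=\max(z_v,\beta)/\gamma\in[\mu,1/\gamma]$. Then $\ell_v\le\lambda_v$. Since $z_v\le\lambda_v+\mu$, inequality (14) gives $\delta\le\delta^\lambda$. In particular, edges between clusters are long for $\delta^\lambda$.

We now treat each cluster $K$ separately and make its value at least $\Phi_K$. We only raise $\lambda$ and move light vertices into $P$. Hence edges between clusters stay long, and vertices of $P$ from different clusters are nonadjacent.

*Step 3: two easy cases.* If $K$ has no light vertex, change nothing. Then $\gamma\lambda=z$ and $\delta^\lambda\ge\delta$ on $K$, so its value is at least $\Phi_K$.

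If $K$ has two nonadjacent light vertices, put them in $P$ and make the rest of $K$ hubs. The value is $2/\gamma>1\ge\Phi_K$.

*Step 4: the light vertices of $K$ form a nonempty clique.* Let $K^+$ be the subgraph induced by $K$ and the adjacent hubs. Adding these hubs changes neither $\Phi_K$ nor any value.

Choose $p\in K$ with the least $z_p$, breaking ties by the least $\ell_p$. Put $a=\ell_p<\mu$ and $J=N_Q(p)$. All light vertices of $K$ lie in $J\cup\{p\}$. For $u\in J$ we have
$$
\delta_{pu}-z_p\le\ell_u-\beta a.\tag{15}
$$
This is (13) if the left side is positive. Otherwise $z_u=z_p$, and the tie-breaking rule gives $\ell_u\ge a$.

Since $\lambda_p=\mu$ is the least possible value, $pu$ is an edge of least $\delta^\lambda$ at each $u\in J$. By the usual exchange argument, some minimum spanning tree of $K^+$ for $\delta^\lambda$ contains the whole star at $p$. Let $F$ be the set of its other edges. It is a minimum spanning tree of the graph with that star contracted. Define
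$$
\Xi=\sum_{e\in F}\delta^\lambda_e-\sum_{v\in K^+\setminus(J\cup\{p\})}z_v,\qquad g=\sum_{e\in F}(\delta^\lambda_e-\delta_e)\ge0.
$$

Let $r\in J$ maximize $\lambda$; we fix the choice among ties below. There are two options for $K$. The first is to change nothing, which has value
$$
\Xi+1-\beta\mu-\beta\lambda_r+\sum_{u\in J\setminus\{r\}}(\mu-\beta\lambda_u).
$$
The second is to put $p$ in $P$ and raise $\lambda$ to $\lambda_r$ on $J$, which has value at least $\Xi+1-\beta\lambda_r$. Average these with weights $a/\mu$ and $1-a/\mu$. The better option has value at least
$$
\Xi+(1-\beta a-\beta\lambda_r)+\sum_{u\in J\setminus\{r\}}a(1-\gamma\lambda_u).\tag{16}
$$

On the other hand, put $y_u=\delta_{pu}-z_u\ge0$. Evaluating the same spanning tree with the weights $\delta$ gives
$$
\Phi_K\le\Xi+(1-z_p+y_r-g)+\sum_{u\in J\setminus\{r\}}y_u.\tag{17}
$$
It remains to compare (17) with (16) term by term.

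*The terms of the sums.* We claim that $y_u\le a(1-\gamma\lambda_u)$. This is clear if $y_u=0$. Otherwise (13) and (15) give
$$
y_u\le a-\beta\ell_u,\qquad y_u+z_u-z_p\le\ell_u-\beta a.
$$
Adding $\beta$ times the second inequality to the first and dividing by $\gamma$ gives
$$
y_u\le(1-\beta)a-\mu(z_u-z_p).
$$
The choice of $p$ implies $z_u-z_p\ge\gamma\lambda_u-\beta\ge0$. Since $\mu\ge a$, the claim follows.

*The middle terms.* By (15),
$$
1-z_p+y_r-g\le1-\beta a-(z_r-\ell_r+g).
$$
So it suffices to choose $r$ with $z_r-\ell_r+g\ge\beta\lambda_r$.

If $J$ contains a vertex that is not light, let $r$ maximize $z$ on $J$. Then $z_r-\ell_r\ge\gamma\lambda_r-\lambda_r=\beta\lambda_r$.

Otherwise all of $J$ is light and has $\lambda=\mu$. As $Q$ is connected and $K\ne V$, the tree has an edge $rv\in F$ with $r\in J$ and $v\notin J\cup\{p\}$. Choose this $r$. The vertex $v$ is not light, so $\delta_{rv}\ge z_v>z_r$, and (13) gives $\delta_{rv}\le z_r+\lambda_v-\beta\ell_r$. Since $\delta^\lambda_{rv}=\mu+\lambda_v$, we get $g\ge\mu+\beta\ell_r-z_r$. Therefore
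$$
z_r-\ell_r+g\ge\mu-(1-\beta)\ell_r\ge\beta\mu=\beta\lambda_r.
$$

Thus (16) is at least $\Phi_K$. Summing over the clusters completes the proof. ∎

### 4.3 Proof of exactness

**Theorem 8 (exact exponent).** *Let $R$ be scale-free with $2<\tau<3$. Suppose that one of the following holds:*

1. *$R$ is geometric and reflexive, and $Q$ is any query;*
2. *$R$ is geometric and $Q$ is bipartite;*
3. *$Q$ is a tree.*

*Then, with high probability, both $\mathrm{Buc}$ and $\#_Q$ equal $n^{T(Q)+o(1)}$, where*
$$
T(Q)=\max\Bigl(1,\ \max_{(P,\lambda)}\operatorname{val}(P,\lambda)\Bigr).
$$

*Proof.* Section 4.1 and Proposition 7 give $\#_Q\le\mathrm{Buc}\le n^{T(Q)+o(1)}$. Lemma 4 applies to every configuration in each of the three cases. In the third, this is because $Q$ is bipartite and $Q/P$ is again a tree. Hence $\#_Q\ge n^{T(Q)-o(1)}$. ∎

The upper bound holds for all scale-free relations. So, among these, a reflexive geometric relation has the largest exponent for all queries at once.

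The bound also comes with an execution plan. For each nonzero term of (4), run nested loops along the best forest and check the remaining edges by lookup. This takes time $(|R|+\mathrm{Buc})\,n^{o(1)}$. In the cases of Theorem 8, that is $\#_Q\cdot n^{o(1)}$.

## 5 Worked Examples

### 5.1 Almost all queries

**Proposition 9.** *Let $R$ be scale-free, with or without loops, and let $Q$ have a Hamiltonian cycle and $k\ge4$ vertices. With high probability,*
$$
\mathrm{Amb}/\#_Q\le(\mathrm{Dex}/\#_Q)^{1-\gamma^{-2}}n^{o(1)}.
$$
*If $V$ can also be partitioned into cliques of size at least $2/(1-\beta)$, then equality holds, and both $\mathrm{Buc}$ and $\#_Q$ equal $n^{k(1-\beta)/2+o(1)}$.*

*Proof.* Let $x$ be the average of $h(v)$, and let $t\le x$ be the average of $h(v|u)$ along the cycle. The latter is the same in both directions. Averaging the chain rule over starting points gives $h(V)\le x+(k-1)t$.

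Averaging (8) or (9) gives $x+(c-1)t\le1$, with $c=\gamma+1$ or $c=2\gamma$, respectively. Hence $t\le1/c$. For $k\ge c$ it follows that $h(V)\le1+(k-c)t\le k/c$. The polymatroid $h(U)=|U|/c$ attains this, so
$$
D(Q)=\frac k{\gamma+1},\qquad A(Q)=\frac k{2\gamma}.
$$
The configuration $P=\emptyset$, $\lambda\equiv1/2$ has no short edges and has value $k(1-\beta)/2$. The inequality now follows from Lemma 4 and the identity
$$
\frac1{2\gamma}=(1-\gamma^{-2})\,\frac1{\gamma+1}+\gamma^{-2}\,\frac{1-\beta}2.
$$

For the second claim, take a clique of size $j\ge2/(1-\beta)$, and let $a$ be the least $\ell_v$ in it. If $a\ge1/2$, make all its vertices roots, at cost at most $j(1-\gamma a)$. If $a\le1/2$, use the star from a vertex attaining $a$, at cost at most $1+a(j(1-\beta)-2)$. Either cost is at most $j(1-\beta)/2$. Sum over the cliques and apply (12). ∎

For fixed $\tau$, the fraction of graphs on $k$ vertices that satisfy both hypotheses tends to $1$ as $k\to\infty$. This follows from standard results on Hamiltonian cycles and clique factors in random graphs [5, 17].

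### 5.2 The constant 3/4 is attained

On a path $c,u,v$, constraint (8) and $h(u)\ge h(u|c)$ give
$$
h(uv|c)\le h(u|c)+\frac{1-h(u|c)}\gamma\le\frac{1+\mu(1-h(c))}\gamma.\tag{18}
$$

Let $R$ be reflexive with $\tau=5/2$, so that $\gamma=3/2$ and $\mu=1/3$. Let $Q$ consist of five triangles that share only a vertex $c$. By (18),
$$
h(V)\le h(c)+\tfrac{10}3+\tfrac{10}9(1-h(c)),
$$
so $D(Q)\le40/9$. One block $\mathsf H$ and five blocks $\mathsf{MM}$ satisfy (10) and give $A(Q)\ge25/6$.

To bound the true count, root a forest at $c$. Consider a triangle $cuv$ with $\ell_u\le\ell_v$. Use the arcs $c\to u\to v$ if $\ell_u\le\ell_c$, and the arcs $c\to u$ and $c\to v$ otherwise. Either choice costs at most $\ell_c$. So $\operatorname{cost}(\ell)\le1+\frac72\ell_c\le10/3$, and (12) gives $\log_n\#_Q\le10/3+o(1)$.

Since $4\cdot\frac{25}6-3\cdot\frac{40}9=\frac{10}3$, inequality (11) forces equality in all three estimates. Therefore
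$$
\mathrm{Dex}/\#_Q=n^{10/9+o(1)},\qquad\mathrm{Amb}/\#_Q=n^{5/6+o(1)}.
$$
The ratio of these exponents is exactly $3/4$.

### 5.3 Why leaves and loops matter

Let $Q$ be the chair, a path $c,u,v$ with two more leaves at $c$. By (8) and (18), $D(Q)\le(3+\mu)/\gamma$. The blocks $\mathsf H$, $\mathsf M$, $\mathsf M$, $\mathsf{ML}$ show that $A(Q)\ge(3+\mu)/\gamma$. So the two bounds have the same exponent. However, (6) gives
$$
\#_Q={}_3\|R\|_2\le\max_id(i)\cdot{}_2\|R\|_2\le n^{(3+\mu)/\gamma-\beta^3/\gamma^2+o(1)}.
$$
Both bounds overshoot by the same power of $n$, so some correction for leaves is necessary.

Next let $Q$ be the triangle, and let $R$ be a Chung–Lu graph without loops. Making all three variables equal shows that $A(Q)\ge1$. The averaging argument of Proposition 9 gives $D(Q)=3/(\gamma+1)$. Since $\min(1,y)\le y^{\gamma/2}$, the expected count is at most
$$
n^{-3\gamma/2}\Bigl(\sum_iw_i^\gamma\Bigr)^3=n^{3(1-\beta)/2+o(1)}.
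$$
As $\tau\to3$, both overshoot exponents tend to $1$. So (3) can fail for a non-bipartite query on a relation without loops.

## 6 Conclusions

On reflexive scale-free relations with $2<\tau<3$, the best exponent in (3) that works for all such $\tau$ and all queries without leaves is exactly $3/4$. Further linear inequalities on the entropies of a row cannot lower it. When the relation is also geometric, bucketing by degree removes the polynomial overshoot for every query.

These results concern exponents in a random model. They do not derive the slope measured on the finite SNAP datasets, where constant factors matter. In particular, the gain measured for caterpillars in [20] must come from effects outside this asymptotic model, or from comparing against bivariate moments at integer parameters only. Two questions remain open: the size of the $n^{o(1)}$ factor in Theorem 8, and whether a small synopsis can have the exact exponent for all queries on hyperbolic graphs without loops.
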